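\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bz}{\bm{z}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bk}{\bm{k}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\tbg}{\tilde{\bm{g}}}
\newcommand{\tbphi}{\tilde{\bm{\phi}}}
\newcommand{\bq}{\bar{q}}
\newcommand{\ds}{d_{\mathrm{s}}}
\newcommand{\dv}{d_{\mathrm{v}}}
\newcommand{\dw}{d_{\mathrm{w}}}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Coro}[Theo]{Corollary}
\newtheorem{Lemm}{Lemma}[section]

\title{Identifiability with two latent vectors:\\
A short proof by squaring additive functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

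\begin{document}
\maketitle

\begin{abstract}
 A latent variable model is identifiable when the distribution of the
 data determines the latent variables. \citet{sasaki2024} studied a
 model with two latent vectors and auxiliary data. The main theorem of
 that work recovers one latent vector up to a permutation and
 elementwise functions. This paper gives a simpler proof of the theorem
 at full strength. We show that each latent coordinate of one model and
 its square are both additive functions of the latent coordinates of any
 equivalent model. The theorem follows because $(a+b)^2=a^2+b^2$ forces
 $ab=0$. The proof does not expand second derivatives, study the rank of
 a Jacobian, or patch local permutations together. Next, we prove the
 other identifiability results for the model in a few lines each,
 without the matrix lemma used before. There is one exception: The
 theorem on full identifiability is false as stated for the second
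 latent vector. We give a counterexample and prove a corrected version.
 Finally, we confirm that the application to graph data is unaffected.
\end{abstract}

\section{Introduction}
A representation learned without labels can be interpreted only if the
data determine it. Independent component analysis (ICA) is the standard
setting in which to ask when they do. A linear mixture of independent
non-Gaussian variables determines them up to order and scale
\citep{comon1994}, whereas a nonlinear mixture does not
\citep{hyvarinen1999}.

Auxiliary data restore identifiability in the nonlinear case.
\citet{hyvarinen2019} proved this for latent variables that are
conditionally independent given auxiliary data and vary sufficiently
with them. \citet{sasaki2024} extended the theory to two latent vectors
of arbitrary dimensions and applied it to graph embedding. The usual
proof of such theorems has three stages. It expands a mixed second
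derivative into a linear system for the derivatives of an unknown change
of coordinates. It then uses invertibility to show that the Jacobian is
a scaled permutation matrix at each point. Lastly, it needs a
connectedness argument, often left implicit, to show that the
permutation is the same at all points.

This paper proves the main theorem of \citet[Theorem~1]{sasaki2024} by a
shorter route. Call a function \emph{additive} if it is a sum of
functions of one coordinate each. The log-density ratios of the model
are additive in the latent coordinates of both of two equivalent models.
The rank assumption says that their linear combinations can imitate
$s_i$ and $s_i^2$ to second order at any point. Hence $s_i$ and $s_i^2$
are additive in the coordinates of the other model too. But an additive
function with an additive square depends on a single coordinate. This
last fact is algebraic and global, so the second and third stages above
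disappear.

We also give short proofs of the remaining results of
\citet{sasaki2024}, one of which needs a correction. Our
Theorems~\ref{theo:main}--\ref{theo:full},
Proposition~\ref{prop:affine} and Corollary~\ref{coro:graph} carry the
same numbers as their counterparts there. No identifiability result or
lemma from earlier work is used.

\section{Generative model with two latent vectors}
\label{sec:model}
This section recalls the model of \citet{sasaki2024}. The auxiliary data
$\bw\in\mathcal{W}\subset\R^{\dw}$ may be discrete or continuous. The
latent vectors $\bs\in\R^{\ds}$ and $\bv\in\R^{\dv}$ have a conditional
density $p(\bs,\bv|\bw)$. One observes $\bw$ together with
\begin{align*}
 \bx=\bm{f}(\bs)\quad\text{and}\quad\bu=\bm{\varphi}(\bv),
\end{align*}
where $\bm{f}$ and $\bm{\varphi}$ are smooth embeddings into Euclidean
spaces of possibly higher dimension. Let $\bg$ and $\bphi$ be their
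inverses, defined on the image manifolds. On the product of these
manifolds, the data have the density
\begin{align}
 p^{\bg,\bphi}(\bx,\bu|\bw)
 =p(\bg(\bx),\bphi(\bu)|\bw)\,V^{\bg,\bphi}(\bx,\bu).
 \label{density}
\end{align}
The volume factor $V^{\bg,\bphi}$ is positive and does not involve
$\bw$.

\section{Identifiability theory}
We fix the terminology and then state the results. Their proofs are in
the appendices.

\subsection{Notion of identifiability}
\label{ssec:notion}
Two pairs $(\bg,\bphi)$ and $(\tbg,\tbphi)$ are \emph{equivalent} if
$p^{\bg,\bphi}$ and $p^{\tbg,\tbphi}$ are the same function on the same
domain. The latent vectors $\bt=\tbg(\bx)$ and $\bz=\tbphi(\bu)$ of the
second pair are then related to those of the first by
\begin{align*}
 \bs=\bh(\bt),\quad\bv=\bk(\bz),\qquad\text{where}\quad
 \bh:=\bg\circ\tbg^{-1},\quad\bk:=\bphi\circ\tbphi^{-1}
\end{align*}
are diffeomorphisms of $\R^{\ds}$ and $\R^{\dv}$.

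We call $\bh$ \emph{elementwise} if each component $h_i$ depends on a
single coordinate $t_{\pi(i)}$. In that case $\pi$ is a permutation,
because an injective map cannot ignore a coordinate. The model is
\emph{partially identifiable} with respect to $\bg$, up to a permutation
and elementwise functions, if $\bh$ is elementwise for all equivalent
pairs. It is \emph{fully identifiable}, up to the same indeterminacies,
if $\bk$ is always elementwise as well.

All results concern densities of the form
\begin{align}
 \log p(\bs,\bv|\bw)=\sum_{i=1}^{\ds}q_i(s_i,\bv,\bw)-\log Z(\bw),
 \label{latent}
\end{align}
where $q_i$ is twice differentiable in those variables in which the
assumptions differentiate it. For a reference point
$\bar{\bw}\in\mathcal{W}$, put
$\bq_i(s,\bv,\bw):=q_i(s,\bv,\bw)-q_i(s,\bv,\bar{\bw})$. Dividing
\eqref{density} by its value at $\bar{\bw}$ removes the volume factor.
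Taking logarithms, we see that equivalent pairs satisfy
\begin{align}
 \sum_{i=1}^{\ds}\bq_i(h_i(\bt),\bk(\bz),\bw)
 =\sum_{i=1}^{\ds}\bq_i(t_i,\bz,\bw)
 \qquad\text{for all }\bt,\bz,\bw.
 \label{ratio}
\end{align}
This standard identity is the only consequence of equivalence that we
use.

\subsection{Partial identifiability}
Collect the first two derivatives of the $\bq_i$ in their first argument
into the vector
\begin{align*}
 \bar{\bm{q}}'(\bs,\bv,\bw):=
 \Bigl(\bigl(\partial_s\bq_i(s_i,\bv,\bw)\bigr)_{i=1}^{\ds},\
 \bigl(\partial_s^2\bq_i(s_i,\bv,\bw)\bigr)_{i=1}^{\ds}\Bigr)
 \in\R^{2\ds}.
\end{align*}
The main theorem reads as follows:
\begin{Theo}
 \label{theo:main}
 Assume the following:
 \begin{enumerate}
  \item[(A1)] The latent density has the form \eqref{latent}.
  \item[(A2)] $2\ds\leq\dv+\dw$.
  \item[(A3)] For some points $\bar{\bv},\bv'$ and $\bar{\bw},\bw'$, the
	      $2\ds\times(\dv+\dw)$ matrix with columns
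	      \begin{align*}
	       \bar{\bm{q}}'(\bs,\bv^{[j]},\bw')\ \ (1\leq j\leq\dv)
	       \quad\text{and}\quad
	       \bar{\bm{q}}'(\bs,\bv',\bw^{[j]})\ \ (1\leq j\leq\dw)
	      \end{align*}
	      has full rank at every $\bs$. Here $\bv^{[j]}$ is $\bv'$
	      with its $j$-th entry replaced by that of $\bar{\bv}$, and
	      $\bw^{[j]}\in\mathcal{W}$ is formed likewise from $\bw'$
	      and $\bar{\bw}$.
 \end{enumerate}
 Then the model is partially identifiable with respect to $\bg$, up to a
 permutation and elementwise functions.
\end{Theo}
Appendix~\ref{app:main} contains the proof. It uses (A2) and (A3) only
through their immediate consequence:
\begin{enumerate}
 \item[(A$'$)] For every $\bs$, the vectors
	       $\bar{\bm{q}}'(\bs,\bv,\bw)$ span $\R^{2\ds}$ as
	       $(\bv,\bw)$ varies.
\end{enumerate}
This is the variability assumption of \citet{hyvarinen2019} adapted to
the present model. Thus, the role of the dimensionality relation (A2) is
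to let the particular list of vectors in (A3) be long enough to span.

When each $q_i$ is a product, a different dimensionality relation
suffices:
\begin{Theo}
 \label{theo:product}
 Assume the following:
 \begin{enumerate}
  \item[(B1)] Equation~\eqref{latent} holds with
	      $q_i(s,\bv,\bw)=a_i(s,\bv)b_i(\bw)$.
  \item[(B2)] $\ds\leq\dv$.
  \item[(B3)] For some $\bv'$, the $\ds\times\dv$ matrix
	      $\bigl(\partial_{v_m}\partial_s a_i(s_i,\bv')\bigr)_{i,m}$
	      has full rank at every $\bs$.
  \item[(B4)] For some $\bar{\bw},\bw(1),\dots,\bw(\ds)$, the vectors
	      $\bigl(b_i(\bw(j))-b_i(\bar{\bw})\bigr)_{i=1}^{\ds}$,
	      $1\leq j\leq\ds$, are linearly independent.
 \end{enumerate}
 Then the conclusion of Theorem~\ref{theo:main} holds.
\end{Theo}
See Appendix~\ref{app:product} for the proof. \citet{sasaki2024} also
requires all entries of the vectors in (B4), and in (C2) below, to be
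nonzero. We do not need this.

\subsection{Full identifiability}
Now let $\ds=\dv=d$, and let $q_i$ depend on $\bv$ only through $v_i$.
Write $D_i(s,v,\bw):=\partial_v\partial_s\bq_i(s,v,\bw)$.
\begin{Theo}
 \label{theo:full}
 Assume the following:
 \begin{enumerate}
  \item[(C1)] $\ds=\dv=d$, and \eqref{latent} holds with
	      $q_i=q_i(s_i,v_i,\bw)$.
  \item[(C2)] For some $\bv'$ and $\bar{\bw},\bw(1),\dots,\bw(d)$, the
	      vectors $\bigl(D_i(s_i,v_i',\bw(j))\bigr)_{i=1}^{d}$,
	      $1\leq j\leq d$, are linearly independent at every $\bs$.
 \end{enumerate}
 Then the conclusion of Theorem~\ref{theo:main} holds. Assume in
 addition:
 \begin{enumerate}
  \item[(C3)] For each $i$, the set
	      $S_i:=\{v\mid D_i(s,v,\bw)\neq0\text{ for some }s,\bw\}$
	      is dense in $\R$.
 \end{enumerate}
 Then the model is fully identifiable, up to a common permutation and
 elementwise functions.
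\end{Theo}
The proof is in Appendix~\ref{app:full}. Theorem~3 of
\citet{sasaki2024} asserts full identifiability without (C3), but its
proof controls the Jacobian of $\bk$ at one point only.
Appendix~\ref{app:counter} shows that the assertion is false. The added
assumption is mild: It follows from (C2) whenever $D_i$ is real analytic
in $v$, since a nonzero analytic function on $\R$ has isolated zeros. In
particular, it holds when the interactions are bilinear in $s_i$ and
$v_i$, as in the experiments of that paper.

\subsection{Reducing the indeterminacy to affine functions}
The scalar functions can be determined when $D_i$ does not involve $s$:
\begin{Prop}
 \label{prop:affine}
 Assume (C1), (C2) and $D_i(s,v,\bw)=\alpha_i(v,\bw)$ for all $i$. Then
 $h_i(\bt)=\gamma_it_{\pi(i)}+c_i$ for a permutation $\pi$ and constants
 $\gamma_i\neq0$ and $c_i$.
\end{Prop}
Appendix~\ref{app:affine} reads this off from one equation in the proof
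of Theorem~\ref{theo:full}.

\subsection{Reverse generative model}
\label{ssec:reverse}
One may instead draw the latent vectors first, and then draw $\bw$ from
\begin{align*}
 \log p(\bw|\bs,\bv)=\sum_{i=1}^{\ds}q_i(s_i,\bv,\bw)-\log Z(\bs,\bv).
\end{align*}
Equivalence now means
$p(\bw|\bg(\bx),\bphi(\bu))=p(\bw|\tbg(\bx),\tbphi(\bu))$. Division by
the value at $\bar{\bw}$ removes $Z$ and gives \eqref{ratio} again. Thus
Theorems~\ref{theo:main}--\ref{theo:full} and
Proposition~\ref{prop:affine} hold for this model with the same proofs.

\section{Related works}
The closest work is \citet{hyvarinen2019}, whose argument underlies
those of \citet{sasaki2022} and \citet{sasaki2024}. Similar arguments
appear in \citet{khemakhem2020} and in recent work such as
\citet{fan2026}. We take from this line the ratio
identity~\eqref{ratio}, and the idea of combining vanishing mixed
derivatives with a spanning condition. Testing additivity by a diagonal
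Hessian is older \citep{lin1997,theis2004}.

Our first step is a dual form of the linear system in that argument. The
solution of the system is
\begin{align*}
 \partial_l\partial_mh_i=0\quad\text{and}\quad
 \partial_lh_i\,\partial_mh_i=0\qquad(l\neq m).
\end{align*}
The proof of \citet{sasaki2024} keeps only the second equation, and
proceeds through a lemma on the rank of the Jacobian. This yields a
permutation at each point. The further argument that makes it constant
is written out, for related models, by \citet{halva2021},
\citet{lachapelle2023} and \citet{li2026}. In contrast, we use the
content of both equations, which is that $h_i$ and $h_i^2$ are additive.
In this form it can be obtained without writing down the system, and it
gives the global conclusion for each $h_i$ separately.

Another relevant work is \citet{sorrenson2020}. For Gaussian latent
variables, they exploit the fact that one sufficient statistic is the
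square of the other. Lemma~\ref{lem:square} rests on the same idea. Our
proof shows that no Gaussian or exponential family is needed for it:
$s_i$ and $s_i^2$ can serve as test functions for any model satisfying
(A$'$).

For Theorems~\ref{theo:product} and~\ref{theo:full}, \citet{sasaki2024}
differentiates once in each latent vector, a device that goes back to
\citet{hyvarinen2017}. The resulting matrix equations are then solved by
Lemma~10 of \citet{sasaki2022}. We keep this differentiation for
Theorem~\ref{theo:full}, but apply linear independence directly in both
proofs, so that the lemma is not needed.

\section{Application to graph data}
In the graph model of \citet{sasaki2024}, two nodes carry the data
$\bx=\bm{f}(\bs)$ and $\bx'=\bm{f}(\bs')$, and their link weight
$w\in\{0,\dots,K\}$ is drawn from $p(w|\bs,\bs')$. This is the reverse
model of Section~\ref{ssec:reverse} with $\bv=\bs'$ and
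$\bm{\varphi}=\bm{f}$. Only one mixing function is unknown, so the first
part of Theorem~\ref{theo:full} gives the following result without (C3):
\begin{Coro}
 \label{coro:graph}
 Let $\log p(w|\bs,\bs')=\sum_iq_i(s_i,s_i',w)-\log Z(\bs,\bs')$, and
 assume (C2), which requires $\ds\leq K$. Then the conditional
 distribution of $w$ given $\bx$ and $\bx'$ determines $\bg$ up to a
 permutation and elementwise functions.
\end{Coro}

\section{Conclusion}
This paper reduced partial identifiability with two latent vectors to
the fact that an additive function with an additive square depends on
one coordinate. The results for product and elementwise interactions
followed directly from linear independence. Recovering the second latent
vector turned out to need an extra assumption, while the consequences
for affine recovery and for graph data hold as originally stated.

\appendix

\section{A useful lemma}
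A function $G:\R^d\to\R$ is additive if $G(\bt)=\sum_lG_l(t_l)$ for some
functions $G_l$. Additive functions form a vector space. With the
standard basis $\be_1,\dots,\be_d$, an additive $G$ with $G(\bm{0})=0$
satisfies
\begin{align}
 G(\bt)=\sum_{l=1}^dG(t_l\be_l). \label{axes}
\end{align}
A twice differentiable $G$ is additive exactly when its Hessian is
diagonal everywhere, since both conditions say that each $\partial_lG$
depends on $t_l$ alone.

\begin{Lemm}
 \label{lem:square}
 If $G:\R^d\to\R$ and $G^2$ are both additive, then $G$ depends on at
 most one coordinate.
\end{Lemm}
\begin{proof}
 Since $(G-c)^2=G^2-2cG+c^2$, we may subtract a constant and assume
 $G(\bm{0})=0$. Let $a=G(\sigma\be_l)$ and $b=G(\tau\be_m)$ be any
 values of $G$ on two different axes. Applying \eqref{axes} to $G$ and
 to $G^2$ at $\sigma\be_l+\tau\be_m$ gives
 \begin{align*}
  (a+b)^2=a^2+b^2,
 \end{align*}
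 so $ab=0$. Thus $G$ vanishes identically on all axes except at most
 one, and \eqref{axes} gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{theo:main}}
\label{app:main}
\begin{proof}
 Let $\mathcal{F}$ be the linear span of the functions
 $\bs\mapsto\sum_j\bq_j(s_j,\bv,\bw)$, over all $(\bv,\bw)$. Every
 $F\in\mathcal{F}$ is additive. So is $F\circ\bh$, by \eqref{ratio} with
 $\bz=\bk^{-1}(\bv)$.

 Let $P(\bs)$ be $s_i$ or $s_i^2$, and fix a point $\bt$. By (A$'$),
 some $F\in\mathcal{F}$ has the same first and pure second derivatives
 as $P$ at $\bh(\bt)$. The mixed second derivatives of both are zero.
 Hence $P$ and $F$ have the same gradient and Hessian at $\bh(\bt)$, and
 by the chain rule $P\circ\bh$ and $F\circ\bh$ have the same Hessian at
 $\bt$. That Hessian is diagonal because $F\circ\bh$ is additive. As
 $\bt$ was arbitrary, $P\circ\bh$ is additive.

 Thus $h_i$ and $h_i^2$ are additive for every $i$. By
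 Lemma~\ref{lem:square}, $\bh$ is elementwise.
\end{proof}

\section{Proof of Theorem~\ref{theo:product}}
\label{app:product}
\begin{proof}
 Under (B1), identity \eqref{ratio} reads
 \begin{align*}
  \sum_{i=1}^{\ds}\bigl(b_i(\bw)-b_i(\bar{\bw})\bigr)
  \bigl[a_i(h_i(\bt),\bk(\bz))-a_i(t_i,\bz)\bigr]=0.
 \end{align*}
 By (B4), every square bracket vanishes. Differentiate the $i$-th one in
 $t_l$ with $l\neq i$. Since $\bk$ is onto, we obtain
 $\partial_sa_i(h_i(\bt),\bv)\,\partial_lh_i(\bt)=0$ for all $\bv$. By
 (B2), the full-rank matrix in (B3) has no zero row, so the first factor
 is nonzero for some $\bv$. Hence $\partial_lh_i=0$ everywhere, and
 $h_i$ depends on $t_i$ alone.
\end{proof}

\section{Proof of Theorem~\ref{theo:full}}
\label{app:full}
\begin{proof}
 Differentiating \eqref{ratio} in $t_l$ and $z_m$ gives, with the
 Kronecker delta $\delta_{lm}$,
 \begin{align}
  \sum_{i=1}^dD_i(h_i(\bt),k_i(\bz),\bw)\,
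  \partial_lh_i(\bt)\,\partial_mk_i(\bz)
  =\delta_{lm}D_m(t_m,z_m,\bw). \label{cross}
 \end{align}
 Put $\bz':=\bk^{-1}(\bv')$. At $\bz=\bz'$, Assumption~(C2) yields
 $\partial_lh_i(\bt)\,\partial_mk_i(\bz')=0$ for all $i$, $\bt$ and
 $l\neq m$. As $\bk$ is a diffeomorphism, each $i$ has an index $\pi(i)$
 with $\partial_{\pi(i)}k_i(\bz')\neq0$. Hence $\partial_lh_i=0$
 everywhere for $l\neq\pi(i)$. So $\bh$ is elementwise and $\pi$ is a
 permutation, which proves the first part.

 For $l=\pi(i)$, only one term of the sum in \eqref{cross} now remains:
 \begin{align}
  D_i(h_i(\bt),k_i(\bz),\bw)\,\partial_{\pi(i)}h_i(\bt)\,
  \partial_mk_i(\bz)=\delta_{\pi(i)m}D_m(t_m,z_m,\bw). \label{single}
 \end{align}
 Because $\bh$ is a diffeomorphism, $h_i$ takes every real value and
 $\partial_{\pi(i)}h_i$ never vanishes. For $m\neq\pi(i)$, it follows
 that $\partial_mk_i(\bz)=0$ whenever $k_i(\bz)\in S_i$. Under (C3) such
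 $\bz$ are dense, since $\bk$ is a homeomorphism. By continuity
 $\partial_mk_i=0$ everywhere, so $k_i$ depends on $z_{\pi(i)}$ alone.
\end{proof}

\section{Proof of Proposition~\ref{prop:affine}}
\label{app:affine}
\begin{proof}
 By (C2), there is a $\bw$ with $\alpha_i(v_i',\bw)\neq0$. For this
 $\bw$, equation \eqref{single} with $m=\pi(i)$ and $\bz=\bz'$ gives
 \begin{align*}
  \partial_mh_i(\bt)
  =\frac{\alpha_m(z_m',\bw)}{\alpha_i(v_i',\bw)\,\partial_mk_i(\bz')}.
 \end{align*}
 The right-hand side is a constant $\gamma_i$, and it is nonzero because
 $\bh$ is a diffeomorphism.
\end{proof}

\section{Counterexample without Assumption (C3)}
\label{app:counter}
Take $d=2$ and $\mathcal{W}=\{0,1,2\}$. Choose a smooth function $\beta$
supported in $[-1,1]$ with $\beta'(0)=1$. Choose also a smooth function
$\rho$ that vanishes on $[2,4]$ and has $\int e^{\rho}<\infty$. Set
\begin{align*}
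 q_i(s,v,w)=-\tfrac12s^2+\rho(v)+w^is\beta(v)\qquad(i=1,2),
\end{align*}
where $w^i$ is the $i$-th power of $w$. Since $\beta$ is bounded,
$Z(w)$ is finite. With $\bar{w}=0$ and $\bv'=\bm{0}$, the vectors in
(C2) for $w=1,2$ are $(1,1)$ and $(2,4)$. They are linearly independent
and have no zero entry, so every assumption of
\citet[Theorem~3]{sasaki2024} holds.

Let $B$ be the closed unit disc centered at $(3,3)$. Let $\bk$ rotate
the circle of radius $r$ about this center by the angle $\theta(r)$,
where $\theta$ is smooth, equals $1$ near $r=0$, and vanishes for
$r\geq1$. Then $\bk$ is an area-preserving diffeomorphism that maps $B$
onto $B$ and fixes every point outside $B$. The density $p(\bs,\bv|w)$
is constant in $\bv\in B$, so $p(\bs,\bk(\bz)|w)=p(\bs,\bz|w)$
everywhere. Thus $(\bg,\bphi)=(\mathrm{id},\bk)$ and
$(\tbg,\tbphi)=(\mathrm{id},\mathrm{id})$ are equivalent, both volume
factors being $1$.

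However, $\bk$ is not elementwise. Indeed, $k_i(\bz)=z_i$ outside $B$.
If $k_i$ depended on one coordinate only, it would therefore equal $z_i$
everywhere. Then $\bk$ would be the identity, which it is not.

\end{document}
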